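# Flow Matching with Unknown Costs: When Minibatch Couplings Suffice and When They Fail

Claude

*Autonomous unpublished manuscript*

## Abstract

Multisample Flow Matching has been proposed as a way to approximate optimal transport maps for an arbitrary unknown cost, given only an oracle for minibatch assignments. We study for which costs this is true of the exact marginal vector field. For $C^2$ costs with bounded mixed Hessian $M=-\nabla_x\nabla_y c$, we find three regimes. (i) At any fixed batch size, the flow is at least as cheap as the oracle for all marginals if and only if $M$ is everywhere symmetric positive semidefinite. (ii) If the symmetric part of $M$ is uniformly positive definite, the flow multiplies the excess cost of any training coupling by at most $O(\kappa^3\log 2\kappa)$, where $\kappa$ is a condition number of $M$. This holds in every dimension and for all marginals with second moments. For minibatch optimal transport with batch size $k$, the factor can be of order $\kappa^{2k/(2k+1)}$. (iii) If the symmetric part has a negative eigenvalue at one point, then for Gaussian noise and some two-point target, no training coupling brings the flow near the optimum. We also show that for the cosine cost the flow can recover an arbitrarily small fraction of the optimal saving, at all batch sizes simultaneously.

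## 1. Introduction

Flow Matching trains a continuous-time generative model by regressing onto the velocities of segments that join noise samples to data samples (Lipman et al., 2023; Liu et al., 2023; Albergo & Vanden-Eijnden, 2023). The learned flow averages these velocities wherever segments meet. It therefore pairs noise with data differently from the coupling on which it was trained.

Pooladian et al. (2023) introduced *Multisample Flow Matching*, in which the training pairs come from an assignment problem on a minibatch. For the quadratic cost they prove two facts. The flow costs no more than the minibatch coupling. Also, as the batch size grows, the training loss and the straightness vanish and the cost tends to the optimum.

Since training uses only the matched pairs, they further propose the method for arbitrary costs, including costs unknown to the learner. In their experiments with four costs, the flow always improves on the minibatch oracle (their Section 6.3 and Table 4).

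However, the guarantees we know of rest on Jensen's inequality and concern convex functions of the displacement. A general cost has no relation to straight segments. It is then unclear whether averaging velocities preserves the work of the oracle.

**Contributions:** We determine how far the two facts extend among $C^2$ costs with bounded mixed Hessian $M$.

| Condition on $M$ | Flow never worse than the oracle? | Flow always optimal as $k\to\infty$? |
|---|---|---|
| Symmetric and positive semidefinite everywhere | Yes | Yes |
| Symmetric part uniformly positive definite, but $M$ not symmetric somewhere | No, at every $k$ | Yes, at the oracle's rate |
| Symmetric part has a negative eigenvalue somewhere | No, at every $k$ | No, for any training couplings |

The middle row is the main case. We construct examples in which a sequence of collisions raises the cost, so no monotonicity argument can apply. We nevertheless prove that the flow loses at most a dimension-free factor. This factor is polynomial in the condition number of $M$, and a further example shows that polynomial growth is necessary.

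The cosine cost, one of the four tested by Pooladian et al., is singular at the origin and is treated separately. For it, the flow can be almost as bad as pairing at random.

All results concern the exact marginal vector field, and all counterexamples have finitely supported targets.

## 2. Preliminaries

### 2.1 Flow Matching

Let $q_0,q_1$ be probability measures on $\mathbb R^d$ with finite second moments, and let $q$ be a coupling of them. For $(x,y)\sim q$, let $p_t$ be the law of $(1-t)x+ty$. The *marginal vector field* is
$$u_t(z)=\mathbb E\,[\,y-x\mid (1-t)x+ty=z\,].$$

A *flow of $q$* is a random absolutely continuous path $Z$ with $\dot Z_t=u_t(Z_t)$ for almost every $t$, and $Z_t\sim p_t$ for every $t\in[0,1]$. One always exists. Indeed, $(p_t,u_t)$ solves the continuity equation with finite kinetic energy, and every such solution is represented by a random integral curve (Ambrosio et al., 2008, Theorem 8.2.1). When the ODE is well posed, $Z$ is its usual solution started from $q_0$. Each of our statements holds for *every* flow of $q$.

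We write $\hat q$ for the law of $(Z_0,Z_1)$. The optimal Joint Conditional Flow Matching loss and the straightness are
$$\mathcal L=\int_0^1\mathbb E\,\big|y-x-u_t((1-t)x+ty)\big|^2dt,\qquad S=\int_0^1\mathbb E\,\big|\dot Z_t-(Z_1-Z_0)\big|^2dt .$$

### 2.2 Optimal Transport with General Costs

The *cost* and the *excess* of a coupling $\gamma$ of $q_0,q_1$ are
$$C(\gamma)=\mathbb E_\gamma\, c(x,y),\qquad \mathcal E(\gamma)=C(\gamma)-\inf_{\gamma'}C(\gamma'),$$
where the infimum is over couplings with the same marginals.

Let $\mathscr C$ be the class of $c\in C^2(\mathbb R^d\times\mathbb R^d)$ for which $M_{ij}=-\partial_{x_i}\partial_{y_j}c$ is bounded. Adding $f(x)+g(y)$ to $c$ changes neither the optimal assignments nor the difference in cost between two couplings. We may therefore normalize $c(x,0)=c(0,y)=0$, which makes all costs finite.

For $\Delta x=x'-x$ and $\Delta y=y'-y$ we have
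$$c(x,y')+c(x',y)-c(x,y)-c(x',y')=\Delta x^{\mathsf T}\bar M\,\Delta y, \tag{1}$$
where $\bar M$ is the average of $M$ over $[x,x']\times[y,y']$. In particular, a normalized cost satisfies
$$|c(x',y')-c(x,y)|\le\|M\|_\infty\big(|\Delta x|\,|y'|+|x|\,|\Delta y|\big). \tag{2}$$

We call $c$ *monotone* if $a^{\mathsf T}Ma\ge0$ everywhere, for all $a\in\mathbb R^d$. We call it *$(m,\kappa)$-monotone*, with $m>0$ and $\kappa\ge1$, if everywhere
$$a^{\mathsf T}Ma\ge m|a|^2\quad\text{and}\quad\|M\|\le\kappa m .$$
It is *uniformly monotone* if this holds for some $m$ and $\kappa$.

### 2.3 Multisample Couplings

A *$k$-sample coupling* is obtained as follows (Pooladian et al., 2023). Draw $k$ noise samples and $k$ data samples, all independent. Choose a doubly stochastic matrix $\pi$ as a measurable function of them, and return the pair $(i,j)$ with probability $\pi(i,j)/k$.

*BatchOT* takes $\pi$ to be a $c$-optimal permutation. We write $q^{(k)}$ for the resulting coupling and call it the *oracle*.

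In any $k$-sample coupling, $x$ is independent of the data batch and $y$ belongs to that batch. Hence, for every Borel set $A$,
$$q_1(A)^k\le q(y\in A\mid x)\le k\,q_1(A). \tag{3}$$
The same holds with the roles of $x$ and $y$ exchanged.

## 3. Flow Matching with General Costs

For $c=|x-y|^2$, expanding squares gives $\mathcal L+S+\mathcal E(\hat q)=\mathcal E(q)$. Our main upper bound shows that each term on the left remains controlled by $\mathcal E(q)$ for every uniformly monotone cost. All proofs are in Appendix A.

**Theorem 3.1.** *There is an absolute constant $K$ with the following property. Let $c$ be $(m,\kappa)$-monotone, and let $q$ be any coupling of marginals with finite second moments. Then every flow of $q$ satisfies*

1. $m\,\mathcal L\le K\log(2\kappa)\,\mathcal E(q)$,
2. $m\,S\le K\kappa^2\log(2\kappa)\,\mathcal E(q)$,
3. $\mathcal E(\hat q)\le K\kappa^3\log(2\kappa)\,\mathcal E(q)$.

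The optimal plan need not be unique, continuous, or given by a map.

The idea of the proof is that two segments which nearly cross can be uncrossed at a profit. Exchanges at nearby times may interfere and cancel this profit. Exchanges at widely separated values of $t/(1-t)$ interfere little, so their profits add up, and the total is at most $\mathcal E(q)$.

**Corollary 3.2.** *For every $c\in\mathscr C$ we have $\mathcal E(q^{(k)})\to0$. If $c$ is uniformly monotone, then the loss, the straightness and the excess of the BatchOT flow are all $O(\mathcal E(q^{(k)}))$.*

This extends the three conclusions of Theorem 4.2 of Pooladian et al. (2023) to uniformly monotone costs, without their support and continuity assumptions.

When $M$ is symmetric, nothing is lost.

**Proposition 3.3.** *If $c\in\mathscr C$ and $M$ is symmetric positive semidefinite everywhere, then $C(\hat q)\le C(q)$ for every coupling $q$ and every flow of $q$.*

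**Rotated costs.** Let $c=|x-Qy|^2$, with $Q$ a planar rotation by an angle $\alpha\in[0,\pi]$. Then $M=2Q$. The three rows of the table occur for $\alpha=0$, for $0<\alpha<\pi/2$, and for $\alpha>\pi/2$.

**Feature-space costs.** Let $c=|\varphi(x)-\varphi(y)|^2$, with $\varphi\in C^2$ and $\|D\varphi-I\|\le\theta$. Then $M=2D\varphi(x)^{\mathsf T}D\varphi(y)$, which is generally not symmetric. If $|a|=1$ and $|e|,|e'|\le\theta$, then with $p=|e+e'|/2$,
$$\langle a+e,a+e'\rangle\ge(1-p)^2+p^2-\theta^2\ge\tfrac12-\theta^2 .$$
So Theorem 3.1 applies whenever $\theta<1/\sqrt2$.

## 4. Limits of Multisample Flow Matching

### 4.1 Non-Monotone Costs Cannot Be Learned

A violation of monotonicity at a single point defeats every batch size and every matching algorithm.

**Theorem 4.1.** *Let $c\in\mathscr C$ fail to be monotone, and let $q_0=\mathcal N(0,I_d)$. There are a two-point target $q_1$ and $\delta>0$ such that $\mathcal E(\hat q)\ge\delta$ for every coupling $q$ of $q_0,q_1$ and every flow of $q$.*

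Call $c$ *learnable* if, for all marginals with finite second moments, the excess of the BatchOT flows tends to zero as $k\to\infty$.

**Corollary 4.2.** *Equip $\mathscr C$ with the seminorm $\|M\|_\infty$. The interior of the set of learnable costs consists exactly of the uniformly monotone costs. Its closure consists exactly of the monotone costs.*

### 4.2 The Cosine Cost

Define the *saving* of a coupling $\gamma$ as $C(q_0\otimes q_1)-C(\gamma)$.

**Theorem 4.3.** *Let $d\ge2$, $q_0=\mathcal N(0,I_d)$ and $c(x,y)=1-\frac{\langle x,y\rangle}{|x||y|}$. For every $\delta>0$ there is a two-point target with positive optimal saving such that:*

1. *the saving of the oracle $q^{(k)}$ tends to the optimal saving as $k\to\infty$;*
2. *for every $k$, every flow of $q^{(k)}$ achieves at most $\delta$ times the optimal saving.*

The improvement observed for this cost by Pooladian et al. therefore depends on their data sets.

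### 4.3 When the Flow Is Worse than the Oracle

Proposition 3.3 has a converse at each fixed batch size.

**Theorem 4.4.** *Let $c\in\mathscr C$, and suppose that at some point $M$ is not symmetric positive semidefinite. For every $k\ge1$ there are a finite mixture $q_0$ of uniform laws on balls and a finitely supported $q_1$ such that*
$$C(\hat q)>C(q)$$
*for every $k$-sample coupling $q$ of $q_0,q_1$ and every flow of $q$.*

The example is a relay. A light packet of mass collides with several heavy packets in turn, and each time it gives up its contents and takes on new ones. The net effect is a cyclic shift of destinations. For uniformly monotone costs, any one of these collisions alone would lower the cost. The whole cycle raises it, by an amount proportional to an enclosed area times the antisymmetric part of $M$.

### 4.4 Dependence on the Condition Number

The factor in Theorem 3.1(3) must grow polynomially, even for BatchOT.

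**Theorem 4.5.** *Let $d\ge2$ and $k\ge1$. There is $b_k>0$ such that, for all sufficiently large $\kappa$, there are a smooth cost, $(m,\kappa)$-monotone for some $m>0$, and compactly supported marginals for which every flow of $q=q^{(k)}$ satisfies*
$$\mathcal E(\hat q)\ \ge\ b_k\,\kappa^{2k/(2k+1)}\,\mathcal E(q)\ >\ 0 .$$

In particular, $\kappa^3$ in Theorem 3.1(3) cannot be replaced by $\kappa^\beta$ for any $\beta<1$.

## 5. Related Work

Liu et al. (2023) show that passing from a coupling to its flow does not increase any cost $h(y-x)$ with $h$ convex. This covers the other three costs tested by Pooladian et al. (2023). Liu (2022) modifies the training objective to target a known cost of that form. Hertrich et al. (2025) give counterexamples to the convergence of the resulting iteration for the quadratic cost, using separated packets of mass. They also record that one-dimensional flows give the monotone rearrangement. Our examples use both ideas.

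The estimate for a single pair of nearly crossing segments is a form of the Monge–Mather shortening principle (Villani, 2009, Chapter 8). McCann et al. (2012) use the mixed Hessian in a related way to study the support of exactly optimal plans. Lemma A.2 applies to nearly optimal plans and sums the estimate over all time scales.

The symmetry of $M$ is the ultrahyperbolic equation of John (1938). Proposition 3.3 combines the Jensen argument of Liu et al. with a time-dependent form of Hamel's (1903) description of Lagrangians whose extremals are straight lines. The gap between the first two rows of our table is the gap between cyclical monotonicity and monotonicity (Rockafellar, 1966), applied to the maps $x\mapsto-\nabla_yc(x,y)$.

### 5.1 Minibatch Couplings

Minibatch optimal transport was brought to Flow Matching by Pooladian et al. (2023) and Tong et al. (2024). For Gaussian noise and finite targets, Boïté et al. (2026) prove that the BatchOT flow is well posed and bound its excess by $O(1/k)$. Jeon (2026) sharpens their rates for the coupling. Fukumizu et al. (2026) give batch-size rates under regularity assumptions, and Chambolle & Hertrich (2026) study repeated retraining with minibatch couplings. The rates in these works concern the quadratic cost. Our question is which other costs admit any such guarantee.

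## 6. Conclusion

Among $C^2$ costs with bounded mixed Hessian, Multisample Flow Matching can learn an unknown cost only if that cost is monotone. Uniform monotonicity is enough, with a dimension-free loss relative to the oracle. A guarantee of no loss at all requires the mixed Hessian to be symmetric as well.

Two questions remain open. The best exponent of $\kappa$ in Theorem 3.1(3) lies between $1$ and $3$, and we do not determine it. We also do not decide learnability for costs that are monotone but neither uniformly monotone nor covered by Proposition 3.3.

## References

- Albergo, M. and Vanden-Eijnden, E. Building normalizing flows with stochastic interpolants. *ICLR*, 2023.
- Ambrosio, L., Gigli, N., and Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser, 2008.
- Boïté, S., Delon, J., and Nadjahi, K. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
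- Chambolle, A. and Hertrich, J. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042, 2026.
- Fukumizu, K., Huang, W., Bao, H., Xu, S., and Chandramoorthy, N. Flow matching from viewpoint of proximal operators. arXiv:2602.12683, 2026.
- Hamel, G. Über die Geometrieen, in denen die Geraden die Kürzesten sind. *Math. Ann.* 57, 1903.
- Hertrich, J., Chambolle, A., and Delon, J. On the relation between rectified flows and optimal transport. *NeurIPS*, 2025.
- Jeon, J. Sharp error asymptotics for expected batch optimal transport plans: the semidiscrete case. arXiv:2612.01230, 2026.
- John, F. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.* 4, 1938.
- Lipman, Y., Chen, R. T. Q., Ben-Hamu, H., Nickel, M., and Le, M. Flow matching for generative modeling. *ICLR*, 2023.
- Liu, Q. Rectified flow: a marginal preserving approach to optimal transport. arXiv:2209.14577, 2022.
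- Liu, X., Gong, C., and Liu, Q. Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*, 2023.
- McCann, R., Pass, B., and Warren, M. Rectifiability of optimal transportation plans. *Canad. J. Math.* 64, 2012.
- Pooladian, A.-A., Ben-Hamu, H., Domingo-Enrich, C., Amos, B., Lipman, Y., and Chen, R. T. Q. Multisample flow matching: straightening flows with minibatch couplings. *ICML*, 2023.
- Rockafellar, R. T. Characterization of the subdifferentials of convex functions. *Pacific J. Math.* 17, 1966.
- Tong, A., et al. Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*, 2024.
- Villani, C. *Optimal Transport: Old and New*. Springer, 2009.

## A. Theorems and proofs

**Notation.** We mostly use the coordinates
$$s=\frac t{1-t}\in[0,\infty),\qquad W_s=\frac{Z_t}{1-t}.$$
A pair $\ell=(x,y)$ becomes the line $s\mapsto x+sy$. The point $W_s$ has the law of $x+sy$ under $q$, and
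$$\frac{dW_s}{ds}=U_s(W_s),\qquad U_s(w)=\mathbb E[\,y\mid x+sy=w\,].$$
Moreover $W_0=Z_0$, and $W_s/s=Z_t/t\to Z_1$ almost surely and in $L^2$. Since $dt=ds/(1+s)^2$,
$$\mathcal L=\int_0^\infty\mathbb E\,|y-U_s(x+sy)|^2ds,\qquad \dot Z_t=(1+s)U_s(W_s)-W_s. \tag{4}$$

### A.1 Proof of Theorem 3.1

Rescale $c$ so that $m=1$, and put $\varepsilon=\mathcal E(q)$. The letter $K$ denotes absolute constants.

**Proof structure.** We first compute the cost of a coupling obtained by switching lines several times. We use this to show that two lines of $q$ which are close at time $s$ have close velocities, up to a total error governed by $\varepsilon$. We then follow the flow by a sequence of lines of $q$.

#### A.1.1 Chains of lines

A *chain* is a finite sequence of random pairs $\ell_j=(x_j,y_j)$, $0\le j\le n$, each with law $q$. Given times $s_1<\dots<s_n$, define
$$\xi_j=\frac{x_j-x_{j-1}}{\sqrt{s_j}},\qquad \eta_j=\sqrt{s_j}\,(y_j-y_{j-1}),\qquad A_j=\mathbb E\,c(x_{j-1},y_j)-C(q).$$
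Write $\|\xi\|^2=\sum_j\mathbb E|\xi_j|^2$, and similarly for $\eta$. The numbers $A_j$, $\|\xi\|$ and $\|\eta\|$ depend only on the laws of consecutive pairs. Any sequence of couplings of $q$ with itself can be glued into a Markov chain having them as its consecutive laws.

**Lemma A.1.** *If $s_{j+1}\ge rs_j$ for all $j$, with $r>1$, then*
$$\Big|\,\mathbb E\,c(x_0,y_n)-C(q)-\sum_jA_j\Big|\le\frac{\kappa\,\|\xi\|\,\|\eta\|}{\sqrt r-1}.$$

*Proof.* By (1), the increments $c(x_0,y_j)-c(x_0,y_{j-1})$ and $c(x_{j-1},y_j)-c(x_{j-1},y_{j-1})$ differ by at most
$$\kappa\,|x_{j-1}-x_0|\,|y_j-y_{j-1}|\le\kappa\sum_{i<j}r^{-(j-i)/2}|\xi_i|\,|\eta_j| .$$
Sum over $j$, take expectations, and apply Cauchy–Schwarz for each value of $j-i$. ∎

Put $R=(1+12\kappa)^2$.

**Lemma A.2.** *Let $s_1,\dots,s_n>0$ satisfy $s_{j+1}\ge Rs_j$. For each $j$, take any two jointly distributed pairs, both with law $q$, and let $(\Delta x_j,\Delta y_j)$ be their difference. Then*
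$$\sum_js_j\,\mathbb E|\Delta y_j|^2\le8\varepsilon+4\kappa^2\sum_j\frac{\mathbb E|\Delta x_j+s_j\Delta y_j|^2}{s_j}. \tag{5}$$

*Proof.* Let $N_j$ be the event
$$|\Delta x_j+s_j\Delta y_j|\le\frac{s_j|\Delta y_j|}{2\kappa}.$$
The contribution of the complements of the $N_j$ to the left side of (5) is at most the last term of (5). It remains to bound the contribution of the $N_j$ by $8\varepsilon$.

Modify the $j$th joint law in two steps. First interchange the two pairs with probability $1/2$. Then, outside $N_j$, replace the second pair by the first. The event $N_j$ is invariant under interchange, so the new law is exchangeable and both its marginals are $q$.

Glue the new laws into a chain. For this chain,
$$\|\eta\|^2=\sum_js_j\,\mathbb E\big[|\Delta y_j|^2;N_j\big],\qquad|\xi_j+\eta_j|\le\frac{|\eta_j|}{2\kappa},\qquad\|\xi\|\le\tfrac32\|\eta\| .$$
Exchangeability and (1) give
$$A_j=\tfrac12\,\mathbb E\,\xi_j^{\mathsf T}\bar M\eta_j\le\tfrac12\,\mathbb E\big[-|\eta_j|^2+\kappa|\xi_j+\eta_j|\,|\eta_j|\big]\le-\tfrac14\,\mathbb E|\eta_j|^2 .$$
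The pair $(x_0,y_n)$ couples $q_0$ and $q_1$, so its cost is at least $C(q)-\varepsilon$. Lemma A.1 now yields
$$-\varepsilon\le-\tfrac14\|\eta\|^2+\frac{\kappa\cdot\frac32\|\eta\|^2}{12\kappa}=-\tfrac18\|\eta\|^2 .\qquad∎$$

We also need an integrated form. Suppose two such pairs are given for each $s$ in a compact interval $I\subset(0,\infty)$, with joint law measurable in $s$. Apply (5) to the times $\sigma R^j$ that lie in $I$, and integrate over $\sigma\in[1,R)$ against $d\sigma/\sigma$. With $\varepsilon'=8\varepsilon\log R$, this gives
$$\int_I\mathbb E|\Delta y_s|^2ds\le\varepsilon'+4\kappa^2\int_I\mathbb E|\Delta x_s+s\Delta y_s|^2\,\frac{ds}{s^2}. \tag{6}$$
Note that $\varepsilon\le\varepsilon'\le K\log(2\kappa)\,\varepsilon$.

#### A.1.2 The training loss

For each $s$, take two pairs with law $q$ that share the value of $x+sy$ and are conditionally independent given it. The last term of (6) vanishes, and
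$$\mathbb E|\Delta y_s|^2=2\,\mathbb E|y-U_s(x+sy)|^2 .$$
Letting $I$ increase to $(0,\infty)$ and using (4), we obtain $2\mathcal L\le\varepsilon'$. This proves part 1.

#### A.1.3 Following the flow by lines

Put $h=1/(2\kappa)$, $r=1+h$, $s_j=r^j$ and $I_j=[s_j,s_{j+1}]$ for $j\in\mathbb Z$. Given the path $W$, draw $\ell_j=(x_j,y_j)$ independently for each $j$, from $q$ conditioned on $x+s_jy=W_{s_j}$. Each $\ell_j$ has law $q$.

For $s$ in the interior of $I_j$, draw one more pair $(x^s,y^s)$ in the same way, conditioned on $x+sy=W_s$. Put $a(s)=\mathbb E|y^s-y_j|^2$. This function is bounded, and conditional Jensen gives
$$\mathbb E|U_s(W_s)-y_j|^2\le a(s).$$

The gap at time $s$ between these two lines is
$$e_{j,s}=W_s-(x_j+sy_j)=\int_{s_j}^s\big(U_\sigma(W_\sigma)-y_j\big)\,d\sigma .$$
By Cauchy–Schwarz, for $s\in I_j$,
$$\mathbb E|e_{j,s}|^2\le(s-s_j)\int_{I_j}a,\qquad\text{and so}\qquad\int_{I_j}\mathbb E|e_{j,s}|^2\frac{ds}{s^2}\le\frac{h^2}2\int_{I_j}a. \tag{7}$$

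Apply (6) on a finite union $I$ of consecutive intervals $I_j$. Since $2\kappa^2h^2=1/2$, we get $\int_Ia\le\varepsilon'+\frac12\int_Ia$. Hence
$$\int_0^\infty a\le2\varepsilon'. \tag{8}$$

Now define $\xi_j,\eta_j$ from $(\ell_j)_{j\in\mathbb Z}$ and $(s_j)$ as in A.1.1. We have $\xi_j+\eta_j=e_{j-1,s_j}/\sqrt{s_j}$. Thus (7) and (8) give $\|\xi+\eta\|^2\le2h\varepsilon'$.

Split the indices into residue classes modulo $P=\lceil\log R/\log r\rceil\le K\kappa\log R$. Lemma A.2 applies to every finite part of each class. Summing over the classes,
$$\|\eta\|^2\le8P\varepsilon+4\kappa^2\|\xi+\eta\|^2 .$$
Therefore
$$\|\xi\|^2+\|\eta\|^2\le K\kappa\varepsilon'. \tag{9}$$

#### A.1.4 The straightness

Let $v_j=y_j-x_j$. The time average of $\dot Z$ is its best constant approximation, so $S\le\mathbb E\int_0^1|\dot Z_t-v_0|^2dt$.

For $s\in I_j$, equation (4) gives
$$\dot Z_t-v_j=(1+s)\big(U_s(W_s)-y_j\big)-e_{j,s}.$$
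By (7) and (8),
$$\sum_j\int_{I_j}\mathbb E|\dot Z_t-v_j|^2\frac{ds}{(1+s)^2}\le K\varepsilon' .$$

In the variable $t$, the interval $I_j$ has length at most $hr^{-|j|}$. Also $|v_i-v_{i-1}|\le r^{|i|/2}(|\xi_i|+|\eta_i|)$. Summing this between $0$ and $j$,
$$r^{-|j|/2}|v_j-v_0|\le\sum_ir^{-|j-i|/2}\big(|\xi_i|+|\eta_i|\big).$$
Young's convolution inequality and (9) give
$$\sum_jhr^{-|j|}\,\mathbb E|v_j-v_0|^2\le Kh^{-1}\kappa\varepsilon'\le K\kappa^2\varepsilon' .$$
Together these bounds give $S\le K\kappa^2\varepsilon'$, which is part 2.

#### A.1.5 The transport cost

Fix $J$ and consider the chain $\ell_{-J},\dots,\ell_J$. By (9),
$$X:=\frac{\kappa\|\xi\|\|\eta\|}{\sqrt r-1}\le K\kappa^3\varepsilon' .$$
Lemma A.1 gives
$$\mathbb E\,c(x_{-J},y_J)-C(q)\le\sum_jA_j+X, \tag{10}$$
where the sum is over $-J<j\le J$.

To bound this sum, glue a second chain whose $j$th step has the law of $(\ell_j,\ell_{j-1})$. Each step is reversed, while the order of the steps is kept. This leaves $\mathbb E|\xi_j|^2$ and $\mathbb E|\eta_j|^2$ unchanged, and replaces $A_j$ by $A_j'=\mathbb E\,c(x_j,y_{j-1})-C(q)$.

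The endpoints of the second chain couple $q_0$ and $q_1$, so Lemma A.1 gives
$$-\varepsilon\le\sum_jA_j'+X .$$
On the other hand, (1) gives $\sum_j(A_j+A_j')\le\kappa\|\xi\|\|\eta\|\le X$. Hence $\sum_jA_j\le\varepsilon+2X$, and (10) becomes
$$\mathbb E\,c(x_{-J},y_J)-C(q)\le\varepsilon+3X .$$

As $J\to\infty$, we have in $L^2$
$$x_{-J}=W_{s_{-J}}-s_{-J}\,y_{-J}\to Z_0,\qquad y_J=\frac{W_{s_J}-x_J}{s_J}\to Z_1 .$$
By (2) the costs converge. Thus $\mathcal E(\hat q)\le2\varepsilon+3X$, which is part 3. ∎

### A.2 Proof of Corollary 3.2

The cost $C(q^{(k)})$ is the expected optimal cost between the empirical measures $q_0^k$ and $q_1^k$. Glue an optimal plan for $(q_0,q_1)$ to optimal quadratic couplings of $q_i$ with $q_i^k$. Let $d_2$ be the quadratic Wasserstein distance. By (2) and Cauchy–Schwarz,
$$\mathcal E(q^{(k)})\le\|M\|_\infty\Big(\sqrt{\mathbb E\,d_2^2(q_0^k,q_0)\;\mathbb E|y|^2}+\sqrt{\mathbb E|x|^2\;\mathbb E\,d_2^2(q_1^k,q_1)}\Big).$$

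Each $d_2^2(q_i^k,q_i)$ tends to zero almost surely, by the law of large numbers. It is at most twice the sum of the empirical and true second moments, so it is uniformly integrable. Hence $\mathcal E(q^{(k)})\to0$. The second assertion is Theorem 3.1. ∎

### A.3 Proof of Proposition 3.3

Mollifying and renormalizing $c$ preserves the hypothesis and the bound on $M$. By dominated convergence we may assume that $c$ is smooth.

**A Lagrangian.** Put $N(t,z,v)=M(z-tv,\,z+(1-t)v)$. The tensor $\partial_{x_l}M_{ij}$ is symmetric in $i,l$ by definition, and in $i,j$ by hypothesis. It is therefore fully symmetric. The same holds for $\partial_{y_l}M_{ij}$, and hence for $\partial_{v_l}N_{ij}$ and $\partial_{z_l}N_{ij}$.

Thus $N$ is a Hessian in $v$. By Taylor's formula, it is the Hessian of
$$L(t,z,v)=\int_0^1(1-\tau)\,v^{\mathsf T}N(t,z,\tau v)\,v\,d\tau .$$
The function $L$ is convex in $v$, and $0\le L\le\|M\|_\infty|v|^2$.

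**Lines are extremals.** Let $G_i=(\partial_t+v\cdot\nabla_z)L_{v_i}-L_{z_i}$. Since $(\partial_t+v\cdot\nabla_z)N=0$,
$$\partial_{v_j}G_i=L_{v_iz_j}-L_{v_jz_i},\qquad\partial_{v_l}\partial_{v_j}G_i=\partial_{z_j}N_{il}-\partial_{z_i}N_{jl}=0 .$$
Both $G$ and $\nabla_vG$ vanish at $v=0$, so $G\equiv0$. This is the Euler–Lagrange equation along lines of constant velocity.

**Lines are minimizers.** Let $V_x(t,z)$ be the action of the segment from $(0,x)$ to $(t,z)$, and put $\bar v=(z-x)/t$. The first variation formula gives
$$\nabla_zV_x=L_v(t,z,\bar v),\qquad\partial_tV_x=L(t,z,\bar v)-\bar v\cdot L_v(t,z,\bar v).$$
By convexity, $\frac d{dt}V_{Z_0}(t,Z_t)\le L(t,Z_t,\dot Z_t)$. Also $0\le V_{Z_0}(t,Z_t)\le\|M\|_\infty\int_0^t|\dot Z|^2$, which tends to $0$ as $t\to0$. Hence
$$\mathbb E\,V_{Z_0}(1,Z_1)\le\int_0^1\mathbb E\,L(t,Z_t,u_t(Z_t))\,dt\le\mathbb E_q\,V_x(1,y). \tag{11}$$
The last step uses $Z_t\sim p_t$ and conditional Jensen.

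**The action is the cost.** Put $v=y-x$, and substitute $\alpha=t(1-\tau)$ and $\beta=\alpha+\tau$. Then
$$V_x(1,y)=\iint_{0<\alpha<\beta<1}v^{\mathsf T}M(x+\alpha v,x+\beta v)\,v\,d\alpha\,d\beta=c(x,y)-c(x,x)-\int_{[x,y]}\nabla_yc(z,z)\cdot dz .$$
The field $z\mapsto\nabla_yc(z,z)$ has symmetric Jacobian and at most linear growth. So the line integral is $g(y)-g(x)$ for a function $g$ of at most quadratic growth. Since $q$ and $\hat q$ have the same marginals, (11) says that $C(\hat q)\le C(q)$. ∎

### A.4 Proofs of Theorem 4.1 and Corollary 4.2

All our examples rest on an exact description of the flow where only two velocities are present. Let $y_1\ne y_2$, $\nu=|y_1-y_2|$ and $n=(y_1-y_2)/\nu$. Let $\rho_1,\rho_2\ge0$ be bounded and integrable. For $b\perp n$, put
$$F_i(b,r)=\int_{-\infty}^r\rho_i(b+r'n)\,dr',\qquad \mu_i(b)=F_i(b,\infty).$$

**Lemma A.3.** *Consider a finite measure on absolutely continuous paths over a time interval. Suppose that $W_s$ has density $\rho_1(w-sy_1)+\rho_2(w-sy_2)$, and that $\dot W_s$ is the average of $y_1,y_2$ weighted by these two terms. Write $W_s-sy_2=b+r_sn$ with $b\perp n$. Then along almost every path, both $b$ and*
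$$H=F_1(b,r_s-s\nu)+F_2(b,r_s)$$
*are constant. Given $b$, the variable $H$ is uniform on $[0,\mu_1(b)+\mu_2(b)]$.*

*Proof.* The vector $\dot W_s-y_2$ is parallel to $n$, so $b$ is constant. Also $\dot r_s=\nu\rho_1/(\rho_1+\rho_2)$, with the densities evaluated along the path.

For almost every $b$, the functions $F_i(b,\cdot)$ are Lipschitz, with derivative $\rho_i$ off a null set. Since $W_s$ has a density, Fubini's theorem shows that almost every path meets the exceptional sets only for a null set of times. At the remaining times,
$$\dot H=\rho_1(\dot r_s-\nu)+\rho_2\dot r_s=0 .$$
Finally, $H$ is the unnormalized conditional distribution function of $r_s$, evaluated at $r_s$. So it is uniform. ∎

Suppose now that $q_0$ is Gaussian and $q_1$ is supported on $\{y_1,y_2\}$. For any coupling $q$, apply the lemma on $[0,\infty)$, with $\rho_i$ the density of $x$ on the event $\{y=y_i\}$.

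If $Z_1=y_2$, then $r_s-s\nu\to-\infty$, so $H\le \mu_2(b)$. If $Z_1=y_1$, then $r_s\to\infty$, so $H\ge \mu_2(b)$. Equality has probability zero, and $H$ is increasing in $r_0$. We conclude:

**(★)** *Almost surely, the flow sends $x=b+rn$ to $y_1$ if and only if $r>\tau(b)$. The threshold $\tau(b)\in[-\infty,\infty]$ is determined by requiring that the conditional probability of $y_1$ given $b$ be the same as under $q$.*

*Proof of Theorem 4.1.* Choose $x^*,y^*$ and a unit vector $n$ with $n^{\mathsf T}M(x^*,y^*)n<0$. Put $y_2=y^*$, $y_1=y^*+\nu n$ and $D(x)=c(x,y_1)-c(x,y_2)$. For small $\nu>0$ we have $n\cdot\nabla D(x^*)>0$.

Let $A^*=\{D<D(x^*)\}$, and give $y_1$ the mass $q_0(A^*)\in(0,1)$. Sending $A^*$ to $y_1$ is optimal. Sending instead a set $A$ of the same mass has excess
$$\int_{A\triangle A^*}|D-D(x^*)|\,dq_0 .$$

There are a ball $B$ and numbers $\sigma,\gamma>0$ such that $D\le D(x^*)-\gamma$ on $B$, and $D\ge D(x^*)+\gamma$ on $B+\sigma n$. By (★), the set $A$ produced by any flow satisfies $A+\sigma n\subset A$. So for each $x\in B$, either $x\notin A$ or $x+\sigma n\in A$. Writing $q_0$ also for the Gaussian density,
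$$\mathcal E(\hat q)\ge\gamma\int_B\min\{q_0(x),q_0(x+\sigma n)\}\,dx>0 .$$
This bound does not depend on $q$. ∎

*Proof of Corollary 4.2.* By Corollary 3.2 and Theorem 4.1, the learnable costs contain the uniformly monotone costs, which form an open set. They are contained in the monotone costs, which form a closed set.

If $c$ is monotone, then $c+\frac m2|x-y|^2$ is learnable for every $m>0$. This identifies the closure. If $c$ is an interior point, then $c-\frac m2|x-y|^2$ is learnable, hence monotone, for some $m>0$. This identifies the interior. ∎

### A.5 Proof of Theorem 4.3

Write $\bar x=x/|x|$. Fix $\theta\in(0,\pi/2)$ with $3\sin\theta<\min(\delta,1/2)$, and put
$$y_1=2(\cos\theta\,e_1+\sin\theta\,e_2),\qquad y_2=\cos\theta\,e_1-\sin\theta\,e_2 .$$
Give $y_1$ mass $p$ and $y_2$ mass $1-p$. The unit vector $n$ in the direction $y_1-y_2$ satisfies $0<n\cdot e_2\le3\sin\theta$.

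Since $\mathbb E\bar x=0$, the saving of a coupling $\gamma$ is
$$2p\sin\theta\;\mathbb E_\gamma[\,\bar x\cdot e_2\mid y=y_1\,]. \tag{12}$$
The optimal coupling sends a cone of mass $p$ around $e_2$ to $y_1$. Its conditional expectation in (12) tends to $1$ as $p\to0$.

**The oracle.** BatchOT assigns the copies of $y_1$ to the noise samples with the largest values of $\bar x\cdot e_2$. So $g(x)=q^{(k)}(y=y_1\mid x)$ is a nondecreasing function of $\bar x\cdot e_2$ with mean $p$. By the law of large numbers, $g$ tends almost everywhere to the indicator of the optimal cone as $k\to\infty$. This proves part 1.

**The flow.** Let $\Gamma_\beta$ be the cone of half-angle $\beta$ around $e_2$. Monotonicity of $g$ gives $g\le p/q_0(\Gamma_\beta)$ outside $\Gamma_\beta$.

Write $x=b+rn$ with $b\perp n$. Since $n\ne\pm e_2$, the ratio $r/|b|$ varies by $O(\beta)$ over $\Gamma_\beta$ when $\beta$ is small. The line $b+\mathbb Rn$ therefore meets $\Gamma_\beta$ in a set of length $O(\beta|b|)$. Hence
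$$q^{(k)}(y=y_1\mid b)\le\frac p{q_0(\Gamma_\beta)}+O(\beta|b|).$$
Fix $T>0$. Letting $p\to0$ and then $\beta\to0$, we see that the left side tends to zero with $p$, uniformly in $k$ and in $|b|\le T$. So the threshold $\tau(b)$ in (★) tends to $+\infty$, with the same uniformity.

Under $q^{(k)}$, the radius $|x|$ is independent of $y$, because $g$ depends only on $\bar x$. By (★), the pair $(b,y)$ has the same law under $\hat q$ as under $q^{(k)}$. Therefore
$$\hat q(|b|>T\mid y=y_1)\le q_0(|x|>T).$$

Finally, $\bar x\cdot e_2\le3\sin\theta+|b|/|x|$. Combining these facts,
$$\limsup_{p\to0}\ \sup_k\ \mathbb E_{\hat q}[\,\bar x\cdot e_2\mid y=y_1\,]\le3\sin\theta+q_0(|x|>T).$$
Let $T\to\infty$. Since $3\sin\theta<\delta$, part 2 holds for all small $p$. ∎

### A.6 Proof of Theorem 4.4

A *relay* consists of distinct points $x_0,\dots,x_N$, distinct points $y_0,\dots,y_N$, and times $0<s_1<\dots<s_N$ with the following property. For $s>0$, the coincidences among the $(N+1)^2$ points $x_i+sy_j$ are exactly
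$$x_0+s_iy_0=x_i+s_iy_i,\qquad1\le i\le N .$$

Let $q_0$ be a mixture of the uniform laws on the closed balls $B_i$ of radius $\varrho$ around the $x_i$. Let $q_1$ be supported on the $y_j$, and let $q$ be any coupling.

*Packet $(i,j)$* is the law of $x+sy$ restricted to $\{x\in B_i,\ y=y_j\}$. It moves rigidly, and we write $q_{ij}$ for its mass. Its *profile* $f_{ij}$ is its density with respect to the uniform probability on its ball, translated to the origin.

**Lemma A.4.** *If $\varrho$ is small enough, depending only on the relay, then every flow of $q$ has the following properties.*

1. *At some time before the first collision, all paths in packet $(i,j)$ have started in $B_i$. After that, paths change packet only during the $N$ collisions. Paths in packet $(i,j)$ after the last collision end at $y_j$.*
2. *In collision $i$, packets $(0,0)$ and $(i,i)$ exchange equal masses. If $f_{00}\le f_{ii}$, the entire contents of $(0,0)$ are exchanged. If $f_{00}\ge\theta f_{ii}$ with $0\le\theta\le1$, the mass exchanged is at least $\theta q_{ii}$.*

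*Proof.* The moving balls overlap in only two situations. Those with the same source overlap for $s=O(\varrho)$. Those of $(0,0)$ and $(i,i)$ overlap for $|s-s_i|=O(\varrho)$. For small $\varrho$ these time windows are disjoint. By continuity, almost every path lies in the union of the balls at all times. This gives part 1.

For part 2, apply Lemma A.3 to the paths in the two colliding packets, with $(i,i)$ as the first and $(0,0)$ as the second. Before the collision, $(i,i)$ is behind and consists of the paths with $H<\mu_1(b)$. Afterwards, $(0,0)$ is behind and consists of the paths with $H<\mu_2(b)$.

The mass exchanged on the line indexed by $b$ is therefore $\min\{\mu_1(b),\mu_2(b)\}$. The two centres lie on the same such line. So inequalities between the profiles pass to $\mu_1$ and $\mu_2$, and both claims follow. ∎

**Choosing the relay.** Suppose $M^*=M(x^*,y^*)$ is not symmetric positive semidefinite. We claim that there are $a_1,\dots,a_N$ such that, with $a_0=a_{N+1}=0$,
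$$\sum_{i=1}^Na_i^{\mathsf T}M^*(a_{i+1}-a_i)>0. \tag{13}$$
If $a^{\mathsf T}M^*a<0$ for some $a$, take $N=1$ and $a_1=a$. Otherwise $M^*$ is not symmetric, say $M^*_{12}\ne M^*_{21}$. For a circle through the origin in the first two coordinates,
$$\oint a^{\mathsf T}M^*da=(M^*_{12}-M^*_{21})\times(\text{signed area}).$$
Orient the circle so that this is positive. A fine enough Riemann sum gives (13).

Choose $s_1<\dots<s_N$ close to $1$. For $\sigma>0$ put $x_0=x^*$, $y_0=y^*$, and
$$x_i=x^*+\sigma s_ia_i,\qquad y_i=y^*-\sigma a_i .$$
The required coincidences occur. For $N=1$ there are no others.

For $N>1$, perturb the $a_i$ within their plane, and the $s_i$, to generic values. The $x_i$ are then distinct, and so are the $y_j$. A coincidence of $(i,j)$ and $(i',j')$ at a positive time requires $i\ne i'$, $j\ne j'$ and
$$\det(s_ia_i-s_{i'}a_{i'},\ a_j-a_{j'})=0,$$
where $s_0a_0$ means $0$. This polynomial vanishes identically only if $\{i,i'\}=\{j,j'\}=\{0,l\}$ for some $l$. In that case the lines $(0,0)$ and $(l,l)$ meet at $s_l$, while $(0,l)$ and $(l,0)$ meet only at $-s_l$. So we have a relay for every $\sigma>0$.

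Set $y_{N+1}=y_0$. By (1),
$$\Delta:=\sum_{i=0}^N\big[c(x_i,y_{i+1})-c(x_i,y_i)\big]=\sigma^2\sum_{i=1}^Ns_i\,a_i^{\mathsf T}M^*(a_{i+1}-a_i)+o(\sigma^2).$$
The last sum is positive by (13), provided the perturbations were small. Fix $\sigma$ so that $\Delta>0$.

**Choosing the marginals.** In both marginals, give index $0$ the weight $\lambda$ and every other index the weight $(1-\lambda)/N$. By (3), every $k$-sample coupling satisfies
$$\lambda^{k+1}\le f_{00}\le k\lambda^2,\qquad f_{ii}\ge\Big(\frac{1-\lambda}N\Big)^{k+1}\quad(i\ge1).$$
Fix $\lambda$ so small that these bounds force $f_{00}\le f_{ii}$ for all $i$.

By Lemma A.4, packet $(0,0)$ hands its paths from $B_0$ to packet $(1,1)$ and receives paths from $B_1$. It hands these to packet $(2,2)$, and so on. Thus for each $0\le i\le N$, the flow redirects a mass $q_{00}$ of $B_i$ from $y_i$ to $y_{i+1}$. The other masses sent from balls to atoms are unchanged. Consequently
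$$C(\hat q)-C(q)=q_{00}\Delta+O(\varrho)\ge\lambda^{k+1}\Delta-O(\varrho),$$
uniformly in $q$. This is positive for small $\varrho$. ∎

### A.7 Proof of Theorem 4.5

**The relay.** In the first two coordinates, take $x_0=y_0=0$ and
$$x_1=(2,2),\qquad y_1=(-2,-2),\qquad x_2=(3,-6),\qquad y_2=(-1,2).$$
The differences of the $x_i$ have directions $(1,1)$, $(1,-2)$ and $(1,-8)$. Those of the $y_j$ have directions $(1,1)$, $(1,-2)$ and $(1,4)$. So this is a relay, with $s_1=1$ and $s_2=3$.

**The cost.** Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[3,\infty)$. With superscripts denoting coordinates, put
$$c_0(x,y)=x^1y^2-x^2y^1+18\,\chi(x^1)\,\chi(1-y^1),\qquad c=c_0+\tfrac m2|x-y|^2 .$$
The symmetric part of $M$ is
$$mI+18\,\chi'(x^1)\,\chi'(1-y^1)\,e_1e_1^{\mathsf T}.$$
For $m\le1$ we have $\|M\|\le K_0$, an absolute constant. Taking $m=K_0/\kappa$ makes $c$ an $(m,\kappa)$-monotone cost.

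Direct evaluation gives $c_0(x_1,y_2)=6$, and $c_0(x_i,y_j)=0$ for the other eight pairs.

**The marginals.** Put
$$\lambda=m^{1/(2k+1)},\qquad\delta=2k\lambda^2,\qquad\varrho=m\lambda=\lambda^{2k+2}.$$
Give $B_0,B_1,B_2$ the weights $\lambda,\ \delta,\ 1-\lambda-\delta$. Give $y_0,y_1,y_2$ the weights $\lambda,\ 1-\lambda-\delta,\ \delta$. Below, $\kappa$ is large, so $\lambda$ is small, and implied constants depend only on $k$.

Every coupling $\gamma$ gives mass $1-O(\lambda)$ to packet $(2,1)$. Hence
$$C(\gamma)=\tfrac m2|x_2-y_1|^2+6\gamma_{12}+O(m\lambda+\varrho).$$
Some coupling has $\gamma_{12}=0$. It follows that
$$\mathcal E(\gamma)=6\gamma_{12}+O(\lambda^{2k+2}). \tag{14}$$

**The excess of the oracle.** Let $q=q^{(k)}$. Suppose an assignment contains a pair of type $(1,2)$ and a pair of type $(i,j)$ with $i\ne1$ and $j\ne2$. Swapping their targets saves $6-O(m)$, so the assignment is not optimal.

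An optimal assignment can therefore use type $(1,2)$ only if at least $k+1$ of the $2k$ samples lie in $B_1$ or equal $y_2$. This has probability $O(\delta^{k+1})$. By (14),
$$\mathcal E(q)=O(\lambda^{2k+2}).$$

**The profiles.** By (3) and its symmetric version,
$$f_{00}\le k\lambda^2=\frac\delta2\le f_{11},\qquad f_{22}\le k\delta,\qquad q_{22}\ge\frac\delta2 .$$

We also have $f_{00}\ge\lambda^2/2$. To see this, fix a noise sample $x\in B_0$. With probability at least $\lambda/2$, all other noise samples lie in $B_2$, exactly one data sample is $y_0$, and the rest are $y_1$. On this event BatchOT pairs $x$ with $y_0$. Indeed, any other assignment is more expensive by
$$m\langle x_2,y_1\rangle-O(\varrho)=6m-O(m\lambda)>0 .$$
In particular, $f_{00}\ge f_{22}/(4k^2)$.

**The excess of the flow.** By Lemma A.4, after the first collision packet $(0,0)$ consists entirely of paths from $B_1$. In the second collision it passes a mass of at least $q_{22}/(4k^2)\ge\lambda^2/(4k)$ to packet $(2,2)$, and those paths end at $y_2$.

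Thus $\hat q_{12}\ge\lambda^2/(4k)$, and (14) gives $\mathcal E(\hat q)\ge\lambda^2/k$ for small $\lambda$. Theorem 3.1 then forces $\mathcal E(q)>0$. The ratio $\mathcal E(\hat q)/\mathcal E(q)$ is at least a positive constant, depending only on $k$, times
$$\lambda^{-2k}=(\kappa/K_0)^{2k/(2k+1)} .\qquad∎$$
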